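# Horizon-Free Reward-Free Exploration in Linear MDPs at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *reward-free exploration* in time-homogeneous linear Markov decision processes (MDPs) of dimension $d$ and horizon $H$, where the total reward of an episode is at most one. For tabular and linear mixture MDPs, the number of episodes needed is known to depend on $H$ only through logarithms. For linear MDPs, previous reward-free bounds are polynomial in $H$, and the horizon-free bound for a single reward is $\widetilde O(d^{11}/\epsilon^2)$. We give an algorithm that explores for $\widetilde O(d^2/\epsilon^2+\mathrm{poly}(d))$ episodes and then returns an $\epsilon$-optimal policy for every such linear reward. The leading term matches the lower bound for linear bandits. The main step shows that the value functions of all time steps can be estimated jointly at the statistical cost of one of them.

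## 1 Introduction

An agent often has to collect data before its objective is fixed, or has to serve many objectives with one data set. Such exploration may be expensive for two reasons: the state space can be very large, and episodes can be very long. Linear function approximation addresses the first. We ask whether, under linear function approximation, a long horizon or a missing reward increases the number of episodes needed.

**Reward-free exploration (RFE).** In RFE the agent explores without rewards and must then plan for any reward it is given (Jin et al., 2020a). For the linear MDPs of Jin et al. (2020b), Wang et al. (2020) obtained a bound of $\widetilde O(d^3H^6/\epsilon^2)$. Wagenmaker et al. (2022) reduced it to $\widetilde O(d^2H^5/\epsilon^2)$ and left the optimal dependence on $H$ open. Hu et al. (2023) reached $\widetilde O(d^2H^4/\epsilon^2)$. These results allow time-dependent transitions and do not exploit a kernel that is shared by all steps.

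**Horizon-free learning.** Jiang and Agarwal (2018) proposed bounding the total reward by one, so that a dependence on $H$ reflects difficulty and not scale. A bound is *horizon-free* if it is polylogarithmic in $H$. Under time-homogeneous dynamics, optimal horizon-free RFE is known for tabular MDPs (Zhang et al., 2021a) and linear mixture MDPs (Zhang et al., 2023). In both models the kernel has few parameters and can be estimated.

The kernel of a linear MDP has $d$ unknown parameters *per state*. A learner must therefore work with value functions, which differ from step to step. The closest result to ours is the horizon-free regret bound of Zhang et al. (2024), which yields $\widetilde O(d^{11}/\epsilon^2)$ episodes for a single reward.

**Additional related work.** Several of our tools come from earlier work.

- Zhang et al. (2024) showed that consecutive optimal value functions are close, using a volume argument, and grouped the steps into dyadic ranges. We use both ideas and add a multiplicative form of the first.
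- Ridel and Cohen (2026) obtain coverage of a tabular MDP from one run of an online learner with shrinking rewards and a first-order regret bound. Wagenmaker et al. (2022) use a related scheme. Our Algorithm 2 has this form.
- Our confidence sets combine global optimism (Zanette et al., 2020) with variance-aware tests (Zhang et al., 2021b).
- Planning uses a reference function (Sidford et al., 2018), variance-weighted regression (He et al., 2023) and joint regression of correlated responses (Zellner, 1962).

Table 1 compares the bounds.

| Setting | Paper | Reward bound | Episodes |
|---|---|---|---|
| Tabular, RFE | Zhang et al. (2021a) | total | $\lvert S\rvert^2\lvert A\rvert/\epsilon^2$ |
| Linear mixture, RFE | Zhang et al. (2023) | total | $d^2/\epsilon^2$ |
| Linear, one reward | Zhang et al. (2024) | total | $d^{11}/\epsilon^2$ |
| Linear, RFE | **This paper** | total | $d^2/\epsilon^2$ |
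| Linear, RFE | Wagenmaker et al. (2022)† | per step | $d^2H^5/\epsilon^2$ |
| Linear, RFE | Hu et al. (2023)† | per step | $d^2H^4/\epsilon^2$ |
| Linear, RFE | **This paper** | per step | $d^2H^2/\epsilon^2$ |

*Table 1: Leading terms, without logarithms. Results marked † also cover time-inhomogeneous MDPs.*

**Our contributions.** First, we give what is, to our knowledge, the first **horizon-free reward-free algorithm** for linear MDPs. Second, we show that its leading term is **minimax optimal** up to logarithms. This also improves the horizon-free bound for a single reward from $d^{11}/\epsilon^2$ to $d^2/\epsilon^2$.

**Our focus.** We study sample complexity when neither the kernel nor the reward depends on the step. The algorithm is not computationally efficient, and the degree of the additive $\mathrm{poly}(d)$ term is a large constant that we have not optimized.

## 2 Preliminaries

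The MDP has a countable state space $S$, a finite action space $A$, an initial state $s_1$ and a horizon $H\ge2$. For $z=(s,a)$, the kernel is $P(s'\mid z)=\phi(z)^\top\mu(s')$, where $\phi(z)\in\mathbb R^d$ is known and $\mu$ is unknown. Write $\mu(f)=\sum_{s'}f(s')\mu(s')$ and $Pf=\phi^\top\mu(f)$. Let $\operatorname{Var}_z(f)$ be the variance of $f$ under $P(\cdot\mid z)$.

As usual, $\|\phi\|_2\le1$, and $\|\mu(f)\|_2\le\sqrt d$ whenever $\|f\|_\infty\le1$. For such $f$, the vector $\mu(f)$ lies in
$$\mathcal W=\{w:\|w\|_2\le\sqrt d,\ |\phi^\top w|\le1\}.$$
Inequalities between functions are pointwise.

A reward is $r=\phi^\top\theta\in[0,1]$ with $\|\theta\|_2\le\sqrt d$. It is *admissible* if its sum over an episode is at most one almost surely under every policy. We index values by the number of remaining steps:
$$V^\star_0=0,\qquad V^\star_{t+1}=\min\{1,\max_a(r+PV^\star_t)\}\quad(t\ge0).$$
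For admissible $r$ the truncation is inactive along trajectories from $s_1$, so $V^\star_H(s_1)$ is the optimal return.

A *candidate* for $r$ is a sequence $w_t\in\mathcal W$ with $w_0=0$ and $\phi^\top w_t\ge0$. Its values are $V_0=0$ and $V_{t+1}=\min\{1,\max_a(r+\phi^\top w_t)\}$. The true candidate is $w_t=\mu(V^\star_t)$.

**Note.** The algorithm works in batches of $K$ episodes. Put $\ell=\log(8dHK/\delta)$. We write $C$ for absolute constants and $\mathsf{poly}$ for quantities bounded by $(d\ell)^{C}$. We assume $K\ge(d\ell)^{c_0}$ for a large absolute $c_0$, so that every such quantity below is at most $K^{1/100}$. "With high probability" (w.h.p.) means with probability at least $1-\delta/K$. We use fewer than $K$ such events.

**Clocked policies.** At step $h$, a *clocked policy* chooses an action and an integer label $t_h$, with $H=t_0>t_1>\dots\ge0$. It stops after label $0$. Thus it may skip labels, and it takes at most $H$ steps. Ordinary policies use $t_h=H-h$.

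An *intrinsic reward* is a sequence $g=(g_t)$ of nonnegative functions of $z$. Define
$$\operatorname{val}(g)=\sup_{\pi\text{ clocked}}\mathbb E_\pi\min\Big\{1,\sum_hg_{t_h}(z_h)\Big\},\qquad\operatorname{val}(\mathcal G)=\sup_{g\in\mathcal G}\operatorname{val}(g).$$
This functional is monotone and subadditive, and $\operatorname{val}(cg)\le c\operatorname{val}(g)$ for $c\ge1$. With $\bar g=\min\{1,g\}$, set
$$W^g_0=0,\qquad W^g_{t+1}=\max\Big\{W^g_t,\ \max_a\big[\bar g_t+(1-\bar g_t)PW^g_t\big]\Big\}.\tag{1}$$
This is the optimal value for the payoff $1-\prod_h(1-\bar g_{t_h}(z_h))$. That payoff lies between $\frac12\min\{1,\sum g\}$ and $\min\{1,\sum g\}$, so
$$W_H^g(s_1)\le\operatorname{val}(g)\le2W^g_H(s_1).$$
Since $W^g_{t+1}\ge PW^g_t$, the process $X_h=W^g_{t_{h-1}}(s_h)$ is a supermartingale under every clocked policy.

**Slow variation.** Let $\mathcal P$ partition the labels $\{0,\dots,H-1\}$ into intervals. Its *refinement* $\mathcal P'$ splits each interval $[t^-,t^+)$ into consecutive *cells*. The cell starting at $t^-+\tau$ has length $\max\{1,\lfloor\tau/(d\log2K)\rfloor\}$, cut off at $t^+$. Hence $|\mathcal P'|\le\mathsf{poly}\cdot|\mathcal P|$.

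**Lemma 2.1.**

(a) For $t\ge1$, we have $0\le V^\star_{t+1}-V^\star_t\le2d/t$ and $PV_t^\star\le V^\star_{t+1}$.

(b) Suppose $g_t$ does not vary with $t$ inside the intervals of $\mathcal P$. If $t\in I\in\mathcal P'$ and $|I|\ge2$, then $W^g_{t+1}+1/K\le e^{1/|I|}(W^g_t+1/K)$.

In the setting of (b), if $s_h$ begins or ends a step whose label is in a cell $I$, then
$$W_t^g(s_h)+1/K\le e\,(X_h+1/K)\qquad\text{for all }t\in I.\tag{2}$$

**Tests.** Let $\mathcal D$ be a collection of transitions $(z,s')$ from one batch, each selected before its $s'$ is seen. Define the norm
$$\|v\|_{\mathcal D}=\|v\|_2+\sum_{\mathcal D}|\phi(z)^\top v|.$$
Let $\mathcal F$ be a class of functions $S\to[-1,1]$, fixed before the batch. Let $\iota\ge Cd\ell$ bound its log covering number in the sup norm at scale $(KH)^{-2}$. Let $\psi_v$ be $\phi^\top v$ clipped to $[-1,1]$.

A pair $(f,w)\in\mathcal F\times\mathcal W$ *passes on $\mathcal D$ at threshold $R$* if, for all $\|v\|_2\le2\sqrt dKH$,
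$$\sum_{\mathcal D}(f(s')-\phi^\top w)^2\le R,\qquad\Big|\sum_{\mathcal D}\psi_v(z)(f(s')-\phi^\top w)\Big|\le C\sqrt{\iota R}.$$

**Lemma 2.2.** W.h.p., the following hold after every episode, for all $(f,w)$ and all $R\ge C\iota$.

(a) If $\sum_{\mathcal D}\operatorname{Var}_z(f)\le R/4$, then $(f,\mu(f))$ passes.

(b) If $(f,w)$ passes, then $\|w-\mu(f)\|_{\mathcal D}\le\beta(R):=C\sqrt{\iota R}$.

Both lemmas are proved in Appendix C. Outside Algorithm 2 we take $\iota=Cd\ell$.

## 3 Problem Formulation and Main Results

The learner knows $\phi,H,\epsilon$ and $\delta$. It plays a number of episodes without observing rewards and then loses access to the MDP. It must output a map from rewards to policies. With probability at least $1-\delta$, this map must give an $\epsilon$-optimal policy for all admissible rewards simultaneously.

### 3.1 Main results

**Proposition 3.1.** For any $\epsilon,\delta\in(0,1)$, Algorithm 1 with a suitable $K$ solves this problem using
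$$\widetilde O\Big(\frac{d^2}{\epsilon^2}+d^{\,c_0+1}\Big)$$
episodes. Here $\widetilde O$ hides a polynomial in $\log(dH/(\epsilon\delta))$. The bound does not depend on $|S|$ or $|A|$.

If rewards are only bounded by one per step, dividing them by $H$ gives a leading term of $\widetilde O(d^2H^2/\epsilon^2)$. A known bandit lower bound shows that both leading terms are optimal.

**Proposition 3.2.** Let $d\ge5$ and $\delta<1/10$, and let $\epsilon$ be below an absolute constant. Every algorithm needs $\Omega(d^2/\epsilon^2)$ episodes, even for one known admissible reward. For rewards bounded per step it needs $\Omega(d^2H^2/\epsilon^2)$.

### 3.2 Algorithm Overview

A *range* is an interval $[T,2T)$, where $T<H$ is a power of two. The last range may extend past the labels. Let $M$ be the largest power of two not exceeding $K^{1/20}$. Split each range into $\min\{M,T\}$ equal *leaves*.

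Each range has several *levels*. The base level has one *window*, the whole range. For each $m=1,2,4,\dots,\min\{M,T\}/2$, another level partitions the range into $m$ equal windows. There are $O(\ell^2)$ levels in total.

> **Algorithm 1: Meta-Algorithm**
> 1. Collect two coarse data sets (Section 4.1).
> 2. For each level, create exploration policies and sample from them (Algorithm 3).
> 3. Observe $r$. Compute a reference $\widetilde V$ and estimate its expected next values (Section 5.1).
> 4. Return the greedy policy of a candidate consistent with these estimates (Section 5.2).

**Step 1: Coarse exploration.** This step gives horizon-free error bounds that lose polynomial factors in $d$.

**Step 2: Exploration policy creation.** For each level we find $O(d\ell)$ policies whose expected features cover those of all policies.

**Step 3: Dynamics estimation.** We expand $t\mapsto\widetilde V_t$ in the Haar basis. All coefficients of one level are estimated in a single weighted regression.

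**Step 4: Policy estimation.** The difference between $V^\star$ and the reference has small variance, so coarse data suffice to estimate it.

### 3.3 Main idea: sharing the error across time

This subsection is informal. If a single value function served all steps, the Bellman error of a policy would be linear in its expected feature sum. The noise of a whole episode would have variance $O(1)$. This is a linear bandit, whose cost is $d^2/\epsilon^2$.

With a deadline, each window $B$ has its own increment $\Delta_B$ of the value function and its own estimation error. Separate confidence sets pay for the dimension once per increment. Moreover, a single stretch of a trajectory can give constant variance to many increments.

We use the fact that the increments are nonnegative and sum to at most one. This yields a factorization $\operatorname{Var}_z(\Delta_B)\le p_B(z)\chi_B(z)$, where $p_B$ is summable over windows and $\chi_B$ is summable over time (Lemma 5.2). Data that are noisy for one increment are therefore accurate for most others. Lemma 5.3 turns this into a total cost of $\widetilde O(d)$ for all windows.

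## 4 Exploration policy creation

Algorithm 2 receives a partition $\mathcal P$ with $m$ intervals and nonempty compact classes $\mathcal G_1\supseteq\mathcal G_2\supseteq\cdots$. The class $\mathcal G_k$ may depend on the first $k-1$ episodes. Its members have the form $g_t=|\phi^\top v_t|$, where $\|v_t\|_2\le K^2$ and $v_t$ is constant on each interval of $\mathcal P$.

Given such a $g$ and vectors $w_t\in\mathcal W$ with $0\le\phi^\top w_0\le\phi^\top w_1\le\cdots$, define $U_t$ by (1) with $\phi^\top w_t$ in place of $PW^g_t$. By monotonicity, $U_t$ depends on at most one $w_{t'}$ from each interval. The tests can therefore use $\iota=Cmd\ell$.

> **Algorithm 2: Explore**
>
> For $k=1,\dots,K$:
> 1. Set $R_k=C(\iota+\sum_{j<k}o_j)$.
> 2. Maximize $o_k=U_H(s_1)$ over $g\in\mathcal G_k$ and $(w_t)$. Require each $(U_t,w_t)$ to pass at threshold $R_k$ on the earlier transitions whose labels share a cell of $\mathcal P'$ with $t$. Call the chosen reward $g^k$.
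> 3. Play the clocked policy $\pi^k$ that picks a label and an action attaining $U_{t_{h-1}}(s_h)$.
> 4. Record $x_k=\min\{1,\sum_hg^k_{t_h}(z_h)\}$.

Here and below, a procedure acts arbitrarily if its constraints are infeasible.

**Theorem 4.1.** W.h.p., $\sum_k\operatorname{val}(\mathcal G_k)\le16\sum_kx_k+\mathsf{poly}\cdot m^3$.

**Analysis and proof sketch.** By Lemma 2.1(b), the total variance of a fixed $W^g_t$ over its cell is proportional to $\operatorname{val}(g)+1/K$. The estimation error is then of order $\mathsf{poly}\cdot(m^3\sum_k o_k)^{1/2}$, and it can be absorbed into the left side. The proofs for this section are in Appendix A.

### 4.1 Coarse data

Consider a rule that discards the tail of an episode, and does so with probability at most $q$ under every clocked policy. For $I\in\mathcal P$, let $\mathcal D_I$ hold the kept transitions with labels in $I$. Fix $\beta\in[1,K]$. Run Algorithm 2 with $\mathcal G_k$ consisting of all $g_t=|\phi^\top v|\mathbf 1\{t\in I\}$ such that $I\in\mathcal P$ and $\|v\|_{\mathcal D_I}\le\beta$ for the current data.

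**Corollary 4.2.** For the final data and $t\in I$, let $u_t(z)=\max\{|\phi(z)^\top v|:\|v\|_{\mathcal D_I}\le\beta\}$. W.h.p., $\operatorname{val}(u)\le\mathsf{poly}\cdot m^4(\beta/K+q)$.

**First run.** Use the partition $\mathcal P_1$ formed by $\{0\}$ and the ranges, with $\beta=1$ and no discarding. Write $\mathcal D_T$ for the data of range $[T,2T)$, and set $R^{(1)}=CdK$. By John's theorem there is $G_T\succ0$ with
$$\|v\|_{G_T}\le\|v\|_{\mathcal D_T}/\beta(R^{(1)})\le\sqrt d\,\|v\|_{G_T}.$$
Define $b_t(z)=\|\phi(z)\|_{G_T^{-1}}$ for $t\in[T,2T)$, and $b_0=0$. Then $b\le\mathsf{poly}\sqrt K\,u$. By Corollary 4.2, every clocked policy satisfies
$$\mathbb E\min\Big\{K^{1/4},\sum_hb_{t_h}(z_h)\Big\}\le\mathsf{poly}\cdot K^{-1/2}.\tag{3}$$

From now on, a step is *kept* if the running sum of $b$, including that step, is at most $K^{1/4}$. By (3),
$$\sum_{\text{kept}}b\le K^{1/4},\qquad\mathbb E\sum_{\text{kept}}b\le\mathsf{poly}\cdot K^{-1/2},\qquad q\le\mathsf{poly}\cdot K^{-3/4}.\tag{4}$$

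**Second run.** Use this discarding rule, the partition $\mathcal P_2=\mathcal P_1'$, and $\beta=\beta(R^{(2)})$ with $R^{(2)}=K/\sqrt M$. Call the resulting function $u^{(2)}$. Since $|\mathcal P_2|\le\mathsf{poly}$,
$$\operatorname{val}(u^{(2)})\le\mathsf{poly}\cdot(K^{-1/2}M^{-1/4}+K^{-3/4})\le K^{-1/2}.\tag{5}$$

### 4.2 A design for each level

Fix a level with $m$ windows in the range $[T,2T)$. Whenever we work with a level, we use coordinates in which $G_T$ is the identity, so $\|\phi\|=b_T$. For $\xi=(\xi_B)_B$, let $g^\xi_t=|\phi^\top\xi_B|$ when $t$ is in window $B$, and let $g_t^\xi=0$ outside the range.

> **Algorithm 3: Create Exploration Policies**
> 1. Set $\widehat\Lambda=I/(m^2K)$.
> 2. For $i=1,\dots,n$, where $n=\lceil Cd\ell\rceil$:
>    - Run Algorithm 2 with the fixed class $\mathcal G=\{g^\xi:\sum_B\|\xi_B\|^2_{\widehat\Lambda}\le1/K\}$.
>    - Choose one of its episodes uniformly. Let $\pi_i$ and $\xi^i$ be that episode's policy and reward parameter.
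>    - Play $\pi_i$ for $K$ episodes. For each $B$, let $\widehat\Phi_{iB}$ be the per-episode average of $\sum\operatorname{sign}(\phi^\top\xi^i_B)\phi$ over kept steps with labels in $B$.
>    - Add $\sum_B\widehat\Phi_{iB}\widehat\Phi_{iB}^\top$ to $\widehat\Lambda$.
> 3. Play each $\pi_i$ for $K$ fresh episodes. Their kept steps in the range form the *regression data*.

Let $\Phi_{iB}$ be the expectation of $\widehat\Phi_{iB}$ given $(\pi_i,\xi^i)$. Put $\Lambda=I/(m^2K)+\sum_{i,B}\Phi_{iB}\Phi_{iB}^\top$.

**Theorem 4.3.** W.h.p., the final matrix satisfies $\widehat\Lambda\preceq3\Lambda$, and $\operatorname{val}(g^\xi)\le512K^{-1/2}$ whenever $\sum_B\|\xi_B\|^2_{\widehat\Lambda}\le1/K$.

## 5 Dynamics and Policy Estimation

Round the revealed parameter $\theta$ to a fixed $1/(KH)$-net of the reward parameters, and divide it by two. This preserves admissibility and leaves a set $\mathcal R$ of $e^{O(d\ell)}$ possible rewards. An $\epsilon'$-optimal policy for the new reward is $(2\epsilon'+2/K)$-optimal for the original. All high-probability statements below hold simultaneously over $\mathcal R$. Omitted proofs are in Appendix B.

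### 5.1 The reference and its regression

A *reference* is a candidate $(\widetilde w_t)$, defined through the end of the last range, together with vectors $\widetilde w_{tt'}=\widetilde w_{t't}$. For all $t,t'$ in a common range $[T,2T)$, we require:

- $0\le\widetilde V_{t+1}-\widetilde V_t\le2d/t$;
- $(\widetilde V_t,\widetilde w_t)$ and $(\widetilde V_t\widetilde V_{t'},\widetilde w_{tt'})$ pass on $\mathcal D_T$ at threshold $R^{(1)}$.

The learner selects a reference using only $r$ and the first run.

**Lemma 5.1.** W.h.p., a reference exists. Each of its tested pairs $(f,w)$ satisfies $\|w-\mu(f)\|_{G_T}\le1$. Moreover, $P\widetilde V_t\le\widetilde V_{t+1}+b_t$, and $|V_t^\star-\widetilde V_t|\le4W^b_t$ for $t\le H$.

For a base window $B$, let $\Delta_B$ be the average of $\widetilde V_t$ over $B$. For any other window, let $\Delta_B$ be the average over its upper half minus the average over its lower half. The average of $\widetilde V$ over the leaf containing $t$ is then
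$$\overline V_t=\sum_{B\ni t}c_B(t)\Delta_B,\qquad c_B(t)\in\{1,\tfrac12,-\tfrac12\},\tag{6}$$
with one window from each level of the range.

**Lemma 5.2 (Variance factorization).** Fix a level. On the preceding events, there are nonnegative functions with
$$\operatorname{Var}_z(\Delta_B)\le p_B(z)\chi_B(z),\qquad\sum_Bp_B(z)\le1.$$
For every clocked policy and all windows $B,B'$ of the level, the expected sum of $\chi_B$ over kept steps with labels in $B'$ is at most $C\ell^3$.

**Lemma 5.3 (Shared error).** Let $\nu_\alpha$ be finitely many finite measures on $S\times A$, and let $m$ be a power of two. Suppose that $m$ pairs of positive functions satisfy $p_B\ge1/(2m)$, $\sum_Bp_B\le1$ and $\int\chi_B\,d\nu_\alpha\le\kappa$ for all $\alpha$. For $\lambda>0$, put
$$J_B=\lambda I+\sum_\alpha\int\frac{\phi\phi^\top}{p_B\chi_B}\,d\nu_\alpha.$$
Let $\mathcal L$ consist of all finite sums $\sum_{\alpha,j}\Phi_{\alpha j}\Phi_{\alpha j}^\top$, where $\Phi_{\alpha j}=\int\psi_{\alpha j}\phi\,d\nu_\alpha$ and $\sum_j\psi_{\alpha j}^2\le1$. Then every $L\in\mathcal L$ satisfies
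$$\sum_B\operatorname{tr}(J_B^{-1}L)\le2\kappa d\log_2^4(4m).$$

We now define the estimator for one level. Write $b=b_T$, $\Delta=(\Delta_B)_B$ and $y^\star_B=\mu(\Delta_B)$. Let $\Sigma(z)$ be the covariance matrix of $\Delta(s')$.

Linear combinations of the reference vectors give $\widetilde y_B$ with $\|\widetilde y_B-y^\star_B\|\le2$. They also estimate each $P(\Delta_B\Delta_{B'})$ within $4b$, and hence each entry of $\Sigma$ within $8b$. Add $2\gamma bI$ to this symmetric estimate, where $\gamma=K^{2/5}\ge8m$. The result $\widehat\Sigma$ satisfies
$$\Sigma+\gamma bI\preceq\widehat\Sigma\preceq\Sigma+3\gamma bI.\tag{7}$$
With $\lambda=1/(mK)$, define
$$\widehat y=\arg\min_y\ \lambda\|y-\widetilde y\|^2+\frac1K\sum_{\text{regression data}}\big\|\Delta(s')-(\phi(z)^\top y_B)_B\big\|^2_{\widehat\Sigma(z)^{-1}}.$$

**Theorem 5.4.** W.h.p., $\sum_B\|\widehat y_B-y^\star_B\|^2_{\widehat\Lambda}\le\rho^2:=Cd\ell^7/K$.

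### 5.2 Planning

The learner chooses a candidate $(w_t)_{t<H}$ and vectors $y_B$ such that:

1. at every level, $\sum_B\|y_B-\widehat y_B\|^2_{\widehat\Lambda}\le\rho^2$;
2. for every $1\le t<H$, the pair $\big(V_t-\overline V_t,\ w_t-\sum_{B\ni t}c_B(t)y_B\big)$ passes at threshold $R^{(2)}$ on the second-run data of the cell of $\mathcal P_2$ containing $t$.

It returns the policy that maximizes $r+\phi^\top w_{H-h}$ at step $h$.

**Lemma 5.5.** W.h.p., for every $1\le t<H$, the data in condition 2 satisfy $\sum\operatorname{Var}_z(V^\star_t-\overline V_t)\le R^{(2)}/4$.

**Proof of Proposition 3.1.** The references are fixed before the second run, so Lemma 2.2 applies to condition 2. By Theorem 5.4, Lemma 5.5 and (6), the true candidate together with $y^\star$ is feasible.

For any feasible choice, put $e_t=w_t-\mu(V_t)$, so that $e_0=0$. Lemma 2.2(b) and (6) give
$$|\phi^\top e_t|\le u^{(2)}_t+\sum_{B\ni t}|\phi^\top(y_B-y^\star_B)|.$$
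At each level, $\sum_B\|y_B-y_B^\star\|^2_{\widehat\Lambda}\le4\rho^2$. Apply Theorem 4.3 after scaling by $2\rho\sqrt K\ge1$, sum over the levels, and use (5). This yields
$$\zeta:=\operatorname{val}\big((|\phi^\top e_t|)_t\big)\le C\ell^2\rho.$$

Along the returned policy, $V_{t+1}\le r+|\phi^\top e_t|+PV_t$. By Lemma C.4, its return is at least $V_H(s_1)-2\zeta$. Also,
$$|V^\star_{t+1}-V_{t+1}|\le\max_a\big[\,|\phi^\top e_t|+P|V^\star_t-V_t|\,\big],$$
so the same lemma gives $|V^\star_H(s_1)-V_H(s_1)|\le2\zeta$.

The suboptimality for the original reward is therefore at most $8\zeta+2/K\le C\sqrt{d\ell^{11}/K}$. It suffices to take $K=\widetilde O(d/\epsilon^2+d^{c_0})$. The algorithm plays $O(d\ell^3K)$ episodes. ∎

## 6 Lower bound for reward-free exploration

We use Theorem 2 of Wagenmaker et al. (2022). Let $k\ge2$ and $N\ge k^2$. Consider a bandit whose arms $a$ are unit vectors in $\mathbb R^k$, with Bernoulli outcomes of mean $\frac12+a^\top\vartheta$ and $\vartheta\in\{\pm\sqrt{k/(700N)}\}^k$. There is an absolute $c>0$ such that, if $N<ck^2/\epsilon^2$, every algorithm using at most $N$ samples fails to be $\epsilon$-optimal with probability at least $1/10$ for some $\vartheta$. The best arm lies in $\{\pm k^{-1/2}\}^k$, so the bound also holds for this finite arm set.

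**Proof of Proposition 3.2.** Take $k=d-3$ and the states $s_1$, win and end. Set
$$\phi(s_1,a)=(a,1,0,0)/\sqrt2,\qquad\phi(\text{win},a)=(0,0,1,0),\qquad\phi(\text{end},a)=(0,0,0,1),$$
$$\mu(s_1)=0,\qquad\mu(\text{win})=(\sqrt2\vartheta,1/\sqrt2,0,0),\qquad\mu(\text{end})=(-\sqrt2\vartheta,1/\sqrt2,1,1).$$
Then $\|\mu(f)\|_2^2\le5\le d$ whenever $\|f\|_\infty\le1$. The reward that equals one at win and zero elsewhere is linear and admissible. Each episode is exactly one bandit sample, which proves the first claim. Making win absorbing multiplies all gaps by $H-1$, which proves the second. ∎

## 7 Conclusion

At high accuracy, reward-free exploration of a time-homogeneous linear MDP takes $\widetilde\Theta(d^2/\epsilon^2)$ episodes, the same as a $d$-dimensional linear bandit. Neither the horizon nor the missing reward changes this rate by more than logarithmic factors. It remains open whether the additive polynomial in $d$ can be removed, and whether the rate can be attained in polynomial time.

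## A Omitted details for Section 4

We use two standard consequences of Freedman's (1975) inequality. Each holds with probability at least $1-e^{-x}$, for $x\ge\ell$ and at most $KH$ terms.

- For adapted variables in $[0,4]$, their sum and the sum of their conditional means are each at most twice the other plus $Cx$.
- A martingale with increments bounded by $2$ and total conditional variance $\sigma^2$ has absolute value at most $C(\sigma\sqrt x+x)$.

### A.1 Theorem 4.1 proof

**Variance of the true values.** Fix $g$ and $t\in I\in\mathcal P'$. Let $Y$ be the sum of $\operatorname{Var}_z(W^g_t)$ over one episode's steps with labels in $I$.

If $|I|=1$, the variance at that step is at most $PW_t^g\le X_h$. If $|I|\ge2$, Lemma 2.1(b) and (2) give, at each such step,
$$PW_t^g-W_t^g\le\frac2{|I|}(W^g_t+1/K)\le\frac{2e}{|I|}(X_h+1/K).$$
Apply optional stopping to $X_h$ at each of the at most $|I|$ steps, and then apply Lemma C.2. In both cases $\mathbb EY\le C(W_H^g(s_1)+1/K)$. The conditional expected remainder of $Y$ is always at most $C$.

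Now use Lemma C.3 and a union bound over $t$ and a $(KH)^{-3}$-net of the reward parameters. Since $W^g_t$ is $H$-Lipschitz in those parameters, we obtain the following w.h.p., for all $g$, $t$ and $k$:
$$\sum_{j<k}Y_j\le C\big((k-1)W^g_H(s_1)+\iota\big).\tag{8}$$

**Optimism.** We show by induction that $o_k\ge W_H^g(s_1)$ for every $g\in\mathcal G_k$. Such a $g$ belongs to all earlier classes, so the right side of (8) is at most $R_k/4$. By Lemma 2.2(a), the choice $w_t=\mu(W^g_t)$ is feasible, and it gives $U=W^g$. Hence $\operatorname{val}(\mathcal G_k)\le2o_k$.

**Summation.** Let $e^k_t=w_t-\mu(U_t)$ in episode $k$. Lemma C.4 gives
$$o_k\le2\,\mathbb E_{\pi^k}\min\Big\{1,\sum_h\big(g^k_{t_h}(z_h)+|\phi(z_h)^\top e^k_{t_h}|\big)\Big\}.$$
Sum over $k$ and pass to the realized values by Freedman's inequality. By Lemma 2.2(b), each $e^k_t$ has norm at most $\beta(R_K)$ on the data of its cell. Applying Lemma C.1(b) to every cell shows that $O=\sum_ko_k$ satisfies
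$$O\le4\sum_kx_k+C|\mathcal P'|\,d\ell\sqrt{\iota(\iota+O)}.$$
Therefore $O\le8\sum_kx_k+C(|\mathcal P'|d\ell)^2\iota$. The last term is at most $\mathsf{poly}\cdot m^3$. ∎

### A.2 Corollary 4.2 proof

W.h.p., at most $2Kq+C\ell$ episodes have a discarded tail. By Lemma C.1(b), the other episodes contribute at most $Cm\beta d\ell$ to $\sum_kx_k$. The final class is contained in every $\mathcal G_k$. By Theorem 4.1, its value is at most $\mathsf{poly}\cdot m^3(\beta/K+q)$.

For each $I$, choose $v_1,\dots,v_d$ of maximal absolute determinant in the ball $\|v\|_{\mathcal D_I}\le\beta$. By Cramer's rule, every vector in the ball has coefficients in $[-1,1]$ in this basis. Thus $u_t\le\sum_i|\phi^\top v_i|$ on $I$. Subadditivity over these $md$ rewards finishes the proof. ∎

### A.3 Theorem 4.3 proof

The class $\mathcal G$ uses at most $m+2$ intervals. Its parameters satisfy $\|\xi_B\|\le m$, so their norms in the original coordinates are at most $K^2$. Theorem 4.1 therefore applies.

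Suppose an iteration starts with $v:=\operatorname{val}(\mathcal G)>512K^{-1/2}$. Let $\bar x_k\le v$ be the conditional mean of $x_k$. By Theorem 4.1 and Freedman's inequality, w.h.p.
$$\frac1K\sum_k\bar x_k\ge\frac v{32}-\frac{\mathsf{poly}\cdot m^3}K\ge\frac v{64}.$$
So at least a $1/128$ fraction of the episodes have $\bar x_k\ge v/128\ge4K^{-1/2}$.

If such an episode is chosen, its truncated payoff on kept steps has mean at least $3K^{-1/2}$, by (4). By a Chernoff bound, the empirical mean is at least $K^{-1/2}$ w.h.p. In that case
$$K^{-1/2}\le\sum_B\widehat\Phi_{iB}^\top\xi^i_B\le K^{-1/2}\Big(\sum_B\|\widehat\Phi_{iB}\|^2_{\widehat\Lambda^{-1}}\Big)^{1/2},$$
and the update at least doubles $\det\widehat\Lambda$. Every iteration with $v>512K^{-1/2}$ thus doubles the determinant with probability at least an absolute constant.

Since $\sum_B\|\widehat\Phi_{iB}\|\le K^{1/4}$ and $n\le K$, there can be only $O(d\ell)$ doublings. By Azuma's inequality, $v\le512K^{-1/2}$ is reached w.h.p. within $n$ iterations. It persists because $\mathcal G$ only shrinks.

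Finally, (4) and Bernstein's inequality in each coordinate give $\|\widehat\Phi_{iB}-\Phi_{iB}\|^2\le\mathsf{poly}\cdot K^{-5/4}$. These errors sum to at most $1/(m^2K)$, because $m^3\le K^{3/20}$. The inequality $\widehat\Phi\widehat\Phi^\top\preceq2\Phi\Phi^\top+2\|\widehat\Phi-\Phi\|^2I$ now gives $\widehat\Lambda\preceq3\Lambda$. ∎

## B Omitted details for Section 5

### B.1 Lemma 5.1 proof

For $t\in[T,2T)$, Lemma 2.1(a) gives $PV_t^\star-V_t^\star\le2d/T$. An episode has at most $T$ steps in this range. By Lemmas C.2 and C.3 and a union bound, $\sum_{\mathcal D_T}\operatorname{Var}_z(V^\star_t)\le CdK$ for all $t$ and all $r\in\mathcal R$.

For $[0,1]$-valued functions, $\operatorname{Var}(ff')\le2\operatorname{Var}(f)+2\operatorname{Var}(f')$. By Lemma 2.2(a), the true candidate is therefore a reference.

Lemma 2.2(b) gives the bound in $\|\cdot\|_{G_T}$. In particular $|\phi^\top\widetilde w_t-P\widetilde V_t|\le b_t$, so
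$$P\widetilde V_t\le\phi^\top\widetilde w_t+b_t\le\widetilde V_{t+1}+b_t.$$
Also $|V^\star_{t+1}-\widetilde V_{t+1}|\le\max_a[b_t+P|V^\star_t-\widetilde V_t|]$. Lemma C.4 and the payoff comparison after (1) give the last claim. ∎

### B.2 Lemma 5.2 proof

Let $F_0=0$, and let $F_1\le\dots\le F_N$ be the averages of $\widetilde V$ over the consecutive half-windows. At the base level, take $N=1$ and average over the whole range. Every $\Delta_B$ is a distinct difference $F_i-F_{i-1}$. Averaging Lemma 5.1 and telescoping gives
$$PF_i\le F_i+2/|B|+b.\tag{9}$$

**One step.** Put $f_i=(F_i-F_{i-1}+1/N)/2$. For a dyadic interval $Q\subseteq\{1,\dots,N\}$, let $f_Q=\sum_{i\in Q}f_i\in[1/(2N),1]$. Fix $z$, and write $\bar f_Q=Pf_Q(z)$. With $\Psi(x)=x\log x$, define
$$\mathcal H_Q=P\Psi(f_Q)-\Psi(\bar f_Q)\ge P\Big(\sqrt{f_Q}-\sqrt{\bar f_Q}\Big)^2.$$
The inequality follows from $x\log x-x+1\ge(\sqrt x-1)^2$.

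Where $f_i\le4\bar f_i$, we have $(f_i-\bar f_i)^2\le9\bar f_i(\sqrt{f_i}-\sqrt{\bar f_i})^2$.

Where $f_i>4\bar f_i$, let $Q$ be the largest dyadic interval containing $i$ with $f_i>4\bar f_Q$. Let $Q^+$ be its parent, and set $\bar f_{Q^+}=1$ if $Q$ is the root. Then $f_i\le4\bar f_{Q^+}$, so
$$(f_i-\bar f_i)^2\le4\bar f_{Q^+}\,f_i\,\mathbf 1\{f_Q>4\bar f_Q\}.$$

For each $Q$,
$$\sum_{i\in Q}P\big[f_i\mathbf 1\{f_Q>4\bar f_Q\}\big]=P\big[f_Q\mathbf 1\{f_Q>4\bar f_Q\}\big]\le4\mathcal H_Q.$$
We can thus write the $i$-th summand as $4a_{iQ}\mathcal H_Q$, with $a_{iQ}\ge0$ and $\sum_{i\in Q}a_{iQ}\le1$. Combining the two cases,
$$\operatorname{Var}_z(f_i)\le\Big(9\bar f_i+16\sum_{Q\ni i}\bar f_{Q^+}a_{iQ}\Big)\Big(\sum_{Q\ni i}\mathcal H_Q\Big).\tag{10}$$
At each depth, $\sum_Q\bar f_{Q^+}\le2$. The first factor therefore sums over $i$ to at most $C\ell$.

**Along a trajectory.** Consider the kept steps with labels in $B'$. By (9), (4) and Lemma C.2, $\mathbb E\sum|PF_i-F_i|\le C$. Up to an additive constant, $2f_Q$ is a difference of two of the $F_i$. Hence $\mathbb E\sum|Pf_Q-f_Q|\le C$.

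The function $\Psi$ is bounded and $C\ell$-Lipschitz on $[1/(2N),1]$. Thus
$$\mathcal H_Q\le P\Psi(f_Q)-\Psi(f_Q)+C\ell\,|Pf_Q-f_Q|,$$
and telescoping gives $\mathbb E\sum\mathcal H_Q\le C\ell$. The second factor in (10) has expected sum at most $C\ell^2$. Dividing the first factor by $C\ell$ and multiplying the second by $4C\ell$ proves the lemma. ∎

### B.3 Lemma 5.3 proof

The Cauchy–Schwarz step below is a matrix form of the decoupling argument for linear bandits (Russo and Van Roy, 2016).

Let $\tau=\sup_{L\in\mathcal L}\sum_B\operatorname{tr}(J_B^{-1}L)$. It is finite, because $J_B\succeq\lambda I$ and Minkowski's inequality gives $\operatorname{tr}L\le\sum_\alpha(\int\|\phi\|\,d\nu_\alpha)^2$.

Fix $L\in\mathcal L$. Let $\omega$ range over the $N=\log_2(4m)$ values $1,\frac12,\dots,\frac1{2m}$, and put $E_{B\omega}=\{\omega/2<p_B\le\omega\}$. Define $L_{B\omega}$ by multiplying every $\psi_{\alpha j}$ in $L$ by $\mathbf 1_{E_{B\omega}}$. Let $L_\omega=\sum_BL_{B\omega}$. We use three facts.

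1. $L\preceq N\sum_\omega L_{B\omega}$ for each $B$, by Cauchy–Schwarz.
2. $\frac\omega2L_\omega\in\mathcal L$, because $\sum_B\frac\omega2\mathbf 1_{E_{B\omega}}\le\sum_Bp_B\le1$.
3. $L_{B\omega}\preceq\kappa\omega J_B$. Indeed, by Minkowski and Cauchy–Schwarz,
$$v^\top L_{B\omega}v\le\sum_\alpha\Big(\int_{E_{B\omega}}|\phi^\top v|\,d\nu_\alpha\Big)^2\le\kappa\omega\sum_\alpha\int\frac{(\phi^\top v)^2}{p_B\chi_B}\,d\nu_\alpha.$$

The range of $L_{B\omega}$ lies in that of $L_\omega$. With $\dagger$ denoting the pseudoinverse,
$$\operatorname{tr}(J_B^{-1}L_{B\omega})=\big\langle(L_\omega^\dagger)^{1/2}L_{B\omega}^{1/2},\ L_\omega^{1/2}J_B^{-1}L_{B\omega}^{1/2}\big\rangle_F.$$
Sum over $B$, apply Cauchy–Schwarz, and use facts 3 and 2:
$$\Big(\sum_B\operatorname{tr}(J_B^{-1}L_{B\omega})\Big)^2\le\operatorname{tr}(L_\omega^\dagger L_\omega)\sum_B\operatorname{tr}(L_\omega J_B^{-1}L_{B\omega}J_B^{-1})\le d\kappa\omega\sum_B\operatorname{tr}(L_\omega J_B^{-1})\le2\kappa d\tau.$$
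By fact 1, $\tau\le N^2\sqrt{2\kappa d\tau}$. Hence $\tau\le2\kappa dN^4$. ∎

### B.4 Theorem 5.4 proof

Condition on everything that precedes the regression data, and fix $r\in\mathcal R$. For $\alpha=(i,B')$, let $\nu_\alpha$ be the occupancy measure under $\pi_i$ of the kept steps with labels in $B'$. Define
$$\mathcal I=\lambda I+\sum_\alpha\int\widehat\Sigma^{-1}\otimes\phi\phi^\top\,d\nu_\alpha,\qquad\Gamma=\mathcal I^{-1/2}(I_m\otimes\Lambda)\,\mathcal I^{-1/2}.$$

In Lemma 5.2, replace $p_B$ by $(p_B+1/m)/2$ and $\chi_B$ by $2(\chi_B+3m\gamma b)$. By (7), the new functions satisfy $\widehat\Sigma_{BB}\le p_B\chi_B$. By (4) and $m\gamma\le K^{9/20}$, they meet the hypotheses of Lemma 5.3 with $\kappa=C\ell^3$.

**Trace.** For any $x$, we have $x^\top\widehat\Sigma^{-1}x\ge x_B^2/\widehat\Sigma_{BB}$. Hence $y^\top\mathcal Iy\ge y_B^\top J_By_B$ for all $y$, which implies $(\mathcal I^{-1})_{BB}\preceq J_B^{-1}$. Moreover, $\Lambda$ is a member of $\mathcal L$ plus $(\lambda/m)I$. Lemma 5.3 gives
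$$\operatorname{tr}\Gamma\le2\kappa d\log_2^4(4m)+d\le Cd\ell^7.$$

**Operator norm.** We have $x^\top\widehat\Sigma x\le(\sum_B|x_B|\sqrt{p_B\chi_B})^2\le\sum_B\chi_Bx_B^2$. Therefore $\widehat\Sigma^{-1}\succeq\operatorname{diag}(1/\chi_B)$. By Cauchy–Schwarz,
$$y^\top\mathcal Iy\ge\lambda\|y\|^2+\frac1\kappa\sum_{B,\alpha}\Big(\int|\phi^\top y_B|\,d\nu_\alpha\Big)^2\ge\frac1\kappa\sum_B\|y_B\|_\Lambda^2.$$
Thus $\|\Gamma\|\le\kappa$.

**Concentration.** Let $\widehat{\mathcal I}$ be the empirical version of $\mathcal I$. By (4) and (7), one episode contributes a matrix of norm at most $K^{1/4}/(\gamma\lambda K)\le K^{-1/10}$ to $\mathcal I^{-1/2}\widehat{\mathcal I}\mathcal I^{-1/2}$. These contributions are independent and positive semidefinite, and their means sum to at most $I$. The matrix Bernstein inequality (Tropp, 2012) gives, with probability at least $1-e^{-\iota}$,
$$\|\mathcal I^{-1/2}\widehat{\mathcal I}\mathcal I^{-1/2}-I\|\le\mathsf{poly}\cdot K^{-1/20}.\tag{11}$$

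Define the martingale sum
$$Z=K^{-1/2}\mathcal I^{-1/2}\sum\big[\widehat\Sigma^{-1}(\Delta(s')-P\Delta)\big]\otimes\phi.$$
Its increments have norm at most $m/\gamma\le K^{-7/20}$. Since $\Sigma\preceq\widehat\Sigma$, its total conditional covariance is at most $2I$ on the event (11).

Let $\Pi_k$ project onto the top $k$ eigenvectors of $\Gamma$. Apply Freedman's inequality on a $\frac12$-net of the unit sphere of each such subspace. With probability at least $1-e^{-\iota}$, either (11) fails or $\|\Pi_kZ\|^2\le C(k+\iota)$ for all $k\le md$. Summation by parts over the eigenvalues then gives
$$Z^\top\Gamma Z\le C(\operatorname{tr}\Gamma+\iota\|\Gamma\|)\le Cd\ell^7.$$

The normal equations read
$$\sqrt K\,\mathcal I^{1/2}(\widehat y-y^\star)=\mathcal I^{1/2}\widehat{\mathcal I}^{-1}\mathcal I^{1/2}(Z+Z_0),\qquad Z_0=\sqrt K\lambda\,\mathcal I^{-1/2}(\widetilde y-y^\star).$$
Here $\|Z_0\|\le2\sqrt{K\lambda m}=2$ and $\|Z\|\le\mathsf{poly}\cdot K^{1/40}$. By (11), the right side differs from $Z$ by a vector of norm at most $C$. Hence
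$$K\sum_B\|\widehat y_B-y^\star_B\|_\Lambda^2\le2Z^\top\Gamma Z+C\kappa\le Cd\ell^7.$$
A union bound over $\mathcal R$, together with $\widehat\Lambda\preceq3\Lambda$, completes the proof. ∎

### B.5 Lemma 5.5 proof

Condition on the first run. Fix $r$ and $t\in I\in\mathcal P_2$, with $I\subseteq[T,2T)$. Put $D=V^\star_t-\overline V_t$, and consider one episode's kept steps with labels in $I$.

Both $f=V_t^\star$ and $f=\overline V_t$ satisfy $Pf-f\le2d/T+b$. By Lemma C.2 and (4), $\mathbb E\sum|PD-D|\le Cd$. The same results show that, conditionally on any history, the expected remaining sum of $\operatorname{Var}_z(D)$ is at most $CK^{1/4}$.

The reference changes by at most $2d/M$ within a leaf. Let $X_h=W^b_{t_{h-1}}(s_h)$. By Lemma 5.1 and (2), at both ends of each step under consideration,
$$|D(s_h)|\le2d/M+4e(X_h+1/K).$$

Let $\tau$ be the first $h$ with $X_h>1/M$. The maximal inequality for nonnegative supermartingales and (3) give $\Pr(\tau<\infty)\le\mathsf{poly}\cdot MK^{-1/2}$.

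Before $\tau$ we have $|D|\le Cd/M$. Telescoping inequality (12) below bounds the expected variance of these steps by $Cd^2/M+\Pr(\tau<\infty)$. The steps from $\tau$ onward contribute at most $CK^{1/4}\Pr(\tau<\infty)$. The total is at most $\mathsf{poly}/M$.

By Lemma C.3 and a union bound over $r$ and $t$, the sum over the second run is at most $\mathsf{poly}\cdot K/M+CK^{1/4}\iota\le R^{(2)}/4$. ∎

## C Additional lemmas

For a symmetric convex body $\mathcal C$, let $\|x\|_{\mathcal C}$ be the norm whose unit ball is $\mathcal C$.

**Lemma C.1 (Volume).**

(a) $\operatorname{vol}(\mathcal C+[-x,x])\ge(1+\|x\|_{\mathcal C})\operatorname{vol}(\mathcal C)$.

(b) Suppose episode $k\le K$ adds a collection $Z_k$ of at most $H$ pairs to a data set $\mathcal D$ that starts empty. Let $u_k(z)=\max\{|\phi(z)^\top v|:\|v\|_{\mathcal D}\le1\}$ before this addition. Then
$$\sum_k\min\Big\{1,\sum_{z\in Z_k}u_k(z)\Big\}\le3d\log(1+KH).$$

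*Proof.* (a) Every chord of $\mathcal C$ parallel to $x$ has length at most $2\|x\|_2/\|x\|_{\mathcal C}$, and it is extended by $2\|x\|_2$.

(b) The norm $\|\cdot\|_{\mathcal D}$ is the support function of $\mathcal C_k$, the Euclidean unit ball plus $\sum_{\mathcal D}[-\phi,\phi]$. Thus $u_k(z)=\|\phi(z)\|_{\mathcal C_k}$. Add the new segments one at a time, until the running sum of $u_k$ first exceeds one or the episode ends. Before each addition, the current body lies in $2\mathcal C_k$. By (a), the volume grows by a factor of at least $1+\frac12\min\{1,\sum u_k\}$. Its total growth is at most $(1+KH)^d$. Finally, $\log(1+x/2)\ge x/3$ on $[0,1]$. ∎

**Lemma C.2 (Total variance).** Consider consecutive steps of an episode, each selected before its next state is seen. Let $f:S\to[0,1]$. Let $f_{\rm in}$ be its value at the first state, or zero if no step is selected. Put $a=\mathbb E[f_{\rm in}+\sum(Pf-f)_+]$. Then $\mathbb E\sum|Pf-f|\le2a$ and $\mathbb E\sum\operatorname{Var}_z(f)\le2a$. The same holds conditionally on any history.

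*Proof.* Define $f_{\rm out}$ in the same way at the last state. Telescoping gives $\mathbb Ef_{\rm out}+\mathbb E\sum(f-Pf)_+=a$, which implies the first bound. For any bounded $f$,
$$\operatorname{Var}_z(f)\le Pf^2-f^2+2f\cdot(f-Pf).\tag{12}$$
The expected sum of the right side is at most $\mathbb Ef_{\rm out}+2\mathbb E\sum(f-Pf)_+\le2a$. ∎

**Lemma C.3 (Khasminskii's lemma).** In episode $k$, let $Y_k$ be a sum of nonnegative adapted terms. Suppose the conditional expected remaining sum, including the current term, is always at most $c$. Then, with probability at least $1-e^{-x}$, for all $k$,
$$\sum_{j\le k}Y_j\le2\sum_{j\le k}\mathbb E[Y_j\mid\text{earlier episodes}]+2cx.$$

*Proof.* For $Y=\sum_hy_h$, we have $Y^j\le j\sum_hy_h(\sum_{h'\ge h}y_{h'})^{j-1}$. By induction, $\mathbb EY^j\le j!\,c^{j-1}\mathbb EY$. Hence $\mathbb Ee^{Y/(2c)}\le e^{\mathbb EY/c}$. Apply the maximal inequality to the resulting supermartingale. ∎

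**Lemma C.4 (Truncated simulation).** Let $U_t:S\to[0,1]$ with $U_0=0$. Suppose a clocked policy started from $s$ with $t_0=t$ satisfies $U_{t_{h-1}}(s_h)\le c_h+g_h+PU_{t_h}(z_h)$, where $c_h,g_h\ge0$ are known at step $h$. Then
$$U_t(s)\le\mathbb E\sum_hc_h+2\,\mathbb E\min\Big\{1,\sum_hg_h\Big\}.$$

*Proof.* Unroll the inequality up to the first step at which the running sum of $g_h$ would exceed one, and use $U\le1$ there. The sum of $g_h$ before that step is at most $\min\{1,\sum_hg_h\}$. So is the indicator that such a step exists. ∎

### C.1 Lemma 2.1 proof

Fix $\eta\in(0,1]$. Let $U_t:S\to[0,1]$ be nondecreasing in $t$, with $U_{t+1}=\mathcal B(PU_t)$ for $t^-\le t<t^+$. Assume that, for every $\varrho\ge1$,
$$x+\eta\le\varrho(x'+\eta)\quad\Longrightarrow\quad\mathcal Bx+\eta\le\varrho(\mathcal Bx'+\eta).$$
Put $F_t=PU_t+\eta$ and $\varrho_t=\sup_zF_t/F_{t-1}$. For $t^-<t<t^+$, the assumption gives $U_{t+1}+\eta\le\varrho_t(U_t+\eta)$. Applying $P$ shows that $\varrho_{t+1}\le\varrho_t$.

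In the space of functions $\phi^\top w$, let $\mathcal C_t=\{x:|x|\le F_t\}$. The function $x=F_t-F_{t-1}\ge0$ belongs to this space. We have $\mathcal C_t\supseteq\mathcal C_{t-1}+[-x,x]$ and $\|x\|_{\mathcal C_{t-1}}=\varrho_t-1$. By Lemma C.1(a), $\operatorname{vol}\mathcal C_t\ge\varrho_t\operatorname{vol}\mathcal C_{t-1}$.

Each $\mathcal C_t$ lies between the sup-norm balls of radii $\eta$ and $2$. Hence $\varrho_t^{\,t-t^-}\le(2/\eta)^d$, and
$$U_{t+1}+\eta\le(2/\eta)^{d/(t-t^-)}(U_t+\eta).$$

For (a), take $\mathcal Bx=\min\{1,\max_a(r+x)\}$, $t^-=0$ and $\eta=1$. For $t\ge d$ we get $V^\star_{t+1}-V^\star_t\le2(2^{d/t}-1)\le2d/t$. For $t<d$ the bound is trivial. Monotonicity in $t$ and $PV^\star_t\le V^\star_{t+1}$ follow from the recursion and $r\ge0$.

For (b), take $\mathcal Bx=\max\{W^g_{t^-},\max_a[\bar g+(1-\bar g)x]\}$ and $\eta=1/K$. In a cell with $|I|\ge2$, we have $t-t^-\ge|I|\,d\log2K$, which gives the claim. ∎

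### C.2 Lemma 2.2 proof

Write $\sigma^2=\sum_{\mathcal D}\operatorname{Var}_z(f)$ and $e=w-\mu(f)$. Apply the two forms of Freedman's inequality from Appendix A on $(KH)^{-2}$-nets for $f$, $w$ and $v$. Passing from the nets to the full classes changes each sum by $O(1)$. Uniformly over the classes,
$$\Big|\sum_{\mathcal D}\psi_v(f(s')-Pf)\Big|\le C(\sigma\sqrt\iota+\iota).\tag{13}$$
Also, $\sum_{\mathcal D}(f(s')-\phi^\top w)^2$ and $\sigma^2+\sum_{\mathcal D}(\phi^\top e)^2$ are each at most twice the other plus $C\iota$. Taking $e=0$ proves (a).

If $(f,w)$ passes, then $\sigma^2\le3R$. Comparing (13) with the second test gives $\sum_{\mathcal D}\psi_v\phi^\top e\le C\sqrt{\iota R}$. For $v=KHe$, we have $\psi_v\phi^\top e\ge|\phi^\top e|-1/(KH)$. Since $|\mathcal D|\le KH$ and $\|e\|_2\le2\sqrt d$, part (b) follows. ∎
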